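\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The Width of Neural-Network-Based\\ Convex-Ridge Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a convex-ridge regularizer is a shallow neural network with increasing activation functions.
Goujon et al.\ proved that two-knot linear splines give a dense class of such networks, whereas the ReLU does not.
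In this work, we determine how many neurons the approximation takes.
Every bounded gradient of this type is approximated on all of $\R^d$ by $p$ two-knot neurons with relative error $C\sqrt d\,p^{-1/2-1/(2d)}$, where $C$ is an absolute constant.
For $d\geq2$, we prove a lower bound that applies even to networks with arbitrary increasing activation functions.
The two bounds match up to a constant if $d$ is fixed or if $p$ is polynomial in $d$, and up to a factor of order $(\log p)^{1/4}$ in general.
It follows that a convolutional model with $(k\times k)$ kernels can be pruned to $O(k^2/\varepsilon^2)$ channels at relative error $\varepsilon$, whatever the size of the image.
We also characterize the fixed activation functions that yield density, and show that all of them attain the same upper bound.
\end{abstract}

\section{Introduction}
A standard way to recover an image $\vec x\in\R^d$ from noisy linear measurements $\vec y\approx\mat H\vec x$ is to compute
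\begin{equation}\label{eq:var}
\vec x^*\in\argmin_{\vec x\in\R^d}\frac12\|\mat H\vec x-\vec y\|^2+\lambda R(\vec x).
\end{equation}
In the convex-ridge model, which goes back to the fields of experts \cite{RB09}, the regularizer is $R(\vec x)=\sum_{i=1}^p\psi_i(\vec w_i^T\vec x)$ with convex profiles $\psi_i\in C^{1,1}(\R)$.
Algorithms for \eqref{eq:var} access $R$ through its gradient
\begin{equation}\label{eq:net}
\V f(\vec x)=\V\nabla R(\vec x)=\mat W^T\V\sigma(\mat W\vec x)=\sum_{i=1}^p\vec w_i\,\sigma_i(\vec w_i^T\vec x),
\end{equation}
which is a neural network (NN) of width $p$ with increasing activation functions $\sigma_i=\psi_i'$.
Goujon, Neumayer, Bohra, Ducotterd, and Unser \cite{GNBDU23} learn the $\sigma_i$ as linear splines.
The resulting reconstructions come with guarantees of existence and stability \cite{GNBDU23,NA24}.
We ask how large such an NN has to be in order to reproduce any other one.

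\subsection{Expressivity of Ridge Models}
The expressivity theorem of \cite[Propositions~III.3 and~III.5, Corollary~III.6]{GNBDU23} has two parts.
On compact sets, the NNs \eqref{eq:net} whose activation functions are splines with two knots are uniformly dense among all NNs \eqref{eq:net}.
The ReLU networks are not.
Chaudhari, Pranav, and Moura \cite[Theorem~4]{CPM25} obtained density with a fixed, rescaled activation function of sigmoid type.
These statements give no bound on the width.

The closest quantitative result is due to Siegel \cite[Theorem~2]{S23}, who builds on the discrepancy method of Matou\v sek \cite{M95}.
On the unit ball, a positive mixture of ReLU ridges has a $p$-term approximation whose gradient is uniformly accurate to $C(d)\,p^{-1/2-1/(2d)}$.
The exponent in our upper bound is therefore not new.
However, $C(d)$ is not specified, and the error is relative to the total mass of the mixture, which can exceed the size of the gradient by a factor $\sqrt d$.
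In imaging, where $d$ is large and $p$ is a moderate multiple of $d$, the dependence on $d$ decides whether the bound says anything.
Moreover, lower bounds for ReLU networks do not cover learnable profiles.
On Sobolev classes of smoothness $s$, free-form profiles give the rate $p^{-s/(d-1)}$ instead of the usual $p^{-s/d}$ \cite{Ma99}, so that one could expect a similar gain here.

A width that is linear or nearly linear in $d$ is known for the multiplicative approximation of the \emph{values} of particular ridge sums.
This covers quadratic forms \cite{BSS12}, the norms $\|\mat W\cdot\|_1$ \cite{RR26}, and profiles with suitable growth conditions \cite{JLLS23}.
Beyond the quadratic case, such estimates do not give uniform control of the gradient.

\subsection{From Density to Rates}
We strengthen both parts of the expressivity theorem of \cite{GNBDU23}.
\begin{itemize}
\item {\bf Rate with an Absolute Constant:} A bounded NN \eqref{eq:net} of any width is approximated on the whole space by $p$ two-knot neurons with relative error $C\sqrt d\,p^{-1/2-1/(2d)}$ (Theorem~\ref{th:main}).
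In particular, $O(d/\varepsilon^2)$ neurons give relative error $\varepsilon$.
\item {\bf Optimality among All Profiles:} No choice of increasing activation functions improves this order if $d\geq 2$ is fixed or if $p$ is polynomial in $d$.
Between these regimes, our bounds leave a gap of order at most $(\log p)^{1/4}$.
\item {\bf Pruning:} The same rate is obtained by deleting and reweighting neurons, with little change to the Lipschitz bound that sets the stepsize (Proposition~\ref{pr:prune}).
For convolutional models, the number of retained channels does not depend on the size of the image (Corollary~\ref{co:conv}).
\item {\bf Complete Classification of Activation Functions:} We give a necessary and sufficient condition for a fixed activation function to yield density (Theorem~\ref{th:activation}).
\end{itemize}

\section{Setting and Main Result}
In this section, we define the approximation error and state the bounds that are proved in Sections~\ref{sc:upper} and~\ref{sc:lower}.

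\subsection{General Setting}
Throughout, $d\geq2$, ``increasing'' means nondecreasing, and $\|\cdot\|$ is the Euclidean or the spectral norm.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
We set $\clip(t)=\max(-1,\min(t,1))$, $\|\V f\|_{C(\Omega)}=\sup_{\vec x\in\Omega}\|\V f(\vec x)\|$, and $\|\V f\|_\infty=\|\V f\|_{C(\R^d)}$.

Let $C^{0,1}_\uparrow(\R)$ denote the increasing Lipschitz functions.
We write $\mathcal E_{p,\infty}$ for the set of NNs \eqref{eq:net} of width at most $p$ with $\sigma_i\in C^{0,1}_\uparrow(\R)$, and $\mathcal E=\bigcup_p\mathcal E_{p,\infty}$.
For finite $m$, the set $\mathcal E_{p,m}$ is defined likewise, with increasing linear splines that have at most $m$ knots.
With a representation \eqref{eq:net}, we associate
\begin{equation}
L(\V f)=\Bigl\|\sum_i\Lip(\sigma_i)\,\vec w_i\vec w_i^T\Bigr\|,
\end{equation}
which is the upper bound on $\Lip(\V f)$ from \cite[Proposition~IV.1]{GNBDU23}.

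We measure errors relative to $\|\V f\|_\infty=\Lip(R)$.
This quantity is finite for the NNs trained in \cite{GNBDU23}, since their splines are constant outside an interval.
On a compact set, every $\V f\in\mathcal E$ agrees with a bounded NN, obtained by freezing the $\sigma_i$ outside a large interval.

\subsection{Centered Networks}
For a function $\sigma$, let $\Delta_\sigma(b,h)=\sigma(b+h)-\sigma(b-h)$.
Every NN \eqref{eq:net} satisfies
\begin{equation}\label{eq:increment}
\vec v^T\bigl(\V f(\vec x+h\vec v)-\V f(\vec x-h\vec v)\bigr)=\sum_i|\vec w_i^T\vec v|\,\Delta_{\sigma_i}\bigl(\vec w_i^T\vec x,\,h|\vec w_i^T\vec v|\bigr),\qquad h\geq0,
\end{equation}
and all the terms on the right are nonnegative.
We call the NN \emph{centered} if $\vec w_i\neq\vec 0$ and $\sigma_i=a_is_i$, where $a_i>0$ and $s_i\in C^{0,1}_\uparrow(\R)$ has the limits $s_i(\pm\infty)=\pm1$.

\begin{lemma}\label{le:center}
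For a centered NN, it holds that
\begin{equation}\label{eq:norm}
\|\V f\|_\infty=\max_{\|\vec v\|=1}\sum_ia_i|\vec w_i^T\vec v|=\max_{|\xi_i|\leq1}\Bigl\|\sum_i\xi_ia_i\vec w_i\Bigr\|.
\end{equation}
Every bounded $\V f\in\mathcal E$ can be written as $\V f=\vec c+\V f^\circ$, where $\vec c\in\R^d$ and the centered NN $\V f^\circ$ is obtained by deleting the constant neurons and adding constants to the other $\sigma_i$.
Further, $\|\V f^\circ\|_\infty\leq\|\V f\|_\infty$.
\end{lemma}
\begin{proof}
If $\V f$ is bounded and $\vec w_i\neq\vec 0$, then \eqref{eq:increment} with $\vec v=\vec w_i$ shows that $\sigma_i$ is bounded.
This gives the decomposition.
Letting $h\to\infty$ in \eqref{eq:increment}, we see that the first maximum in \eqref{eq:norm} is at most $\|\vec c+\V f^\circ\|_\infty$, whatever $\vec c$ is.
The two maxima agree by duality, and the second one is at least $\|\V f^\circ\|_\infty$ because $|s_i|\leq1$.
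\end{proof}

\subsection{Worst-Case Error}
For $\Omega\subset\R^d$, we study
\begin{equation}
e_m(\Omega,p)=\sup_{\V f\in\mathcal E,\ \|\V f\|_\infty\leq1}\ \inf_{\V g\in\mathcal E_{p,m}}\|\V f-\V g\|_{C(\Omega)}.
\end{equation}
The relevant rate is
\begin{equation}
\rho=\rho(d,p)=\min\bigl\{1,\ \sqrt d\,p^{-\frac12-\frac1{2d}}\bigr\}.
\end{equation}
If $p\leq2^d$, let $\kappa$ be the least $r\in\{1,\ldots,d\}$ with $(1+d/r)^r\geq p$.
If $p>2^d$, let $\kappa=d$.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
c\,\kappa^{-1/4}\rho(d,p)\leq e_m(\Omega,p)\leq C\rho(d,p)
\end{equation}
for all $d\geq2$, $p\geq1$, $2\leq m\leq\infty$, and every $\Omega\subset\R^d$ with a nonempty interior, including $\Omega=\R^d$.
\end{theorem}

Since $e_\infty\leq e_m\leq e_2$, the theorem follows from Propositions~\ref{pr:spline}, \ref{pr:moderate}, and~\ref{pr:large}.

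\begin{remark}
We have that $\kappa\leq\min\{d,1+\log_2p\}$ because $(1+d/r)^r\geq2^r$ for $r\leq d$.
If $p\leq d^A$ with $A\geq1$, then $\kappa\leq r^2$ for $r=\lceil2A\rceil$: either $d<r^2$, or $(d/r)^r\geq d^{r/2}\geq p$.
This yields two exact orders, both uniform in $m$.
For fixed $d$, the error is of order $p^{-1/2-1/(2d)}$.
For $d^{-A}\leq\varepsilon\leq c$, the least width with $e_m(\Omega,p)\leq\varepsilon$ is of order $d/\varepsilon^2$, with constants that depend only on $A$.
\end{remark}

\section{Construction of Narrow Networks}\label{sc:upper}
In this section, we prove the upper bound by repeatedly deleting a fixed fraction of the neurons.
The combination of packing bounds with partial colorings is due to \cite{M95}, and iterated reweighting is used in \cite{RR20,S23}.
To obtain the right dependence on $d$, we first select well-conditioned neurons by a factorization argument, as in column-subset selection \cite{T09}.
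We then use a separate packing measure for each output direction.

\subsection{Tools}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$.
We rely on the following known results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{it:groth} \emph{Little Grothendieck theorem} \cite[Section~5]{P12}.
If $\|\sum_{i=1}^N\xi_i\vec u_i\|\leq\max_i|\xi_i|$ for all $\V\xi\in\R^N$, then there is a probability vector $\vec q$ with $\|\sum_i\xi_i\vec u_i\|^2\leq\frac\pi2\sum_iq_i\xi_i^2$ for all $\V\xi$.
\item\label{it:haussler} \emph{Packing bound} \cite[Corollary~1]{H95}.
Consider a family of measurable sets of VC dimension at most $d$, a probability measure $P$, and $\delta\in(0,1]$.
A subfamily with $P(S\triangle S')\geq\delta$ for all $S\neq S'$ has at most $(50/\delta)^d$ members.
\item\label{it:sidak} \emph{\v Sid\'ak--Khatri inequality} (see \cite[Lemmas~11 and~12]{RR22}).
If $K\subset\R^n$ is symmetric and convex, $t>0$, and $S=\{\vec z:|\vec a^T\vec z|\leq t\|\vec a\|\}$, then $\gamma_n(K\cap S)\geq(1-\mathrm e^{-t^2/2})\gamma_n(K)$.
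\item\label{it:color} \emph{Partial coloring} \cite[Theorem~6]{RR22}.
For each $\alpha>0$, there is $C_\alpha$ with the following property.
If $K\subset\R^n$ is symmetric and convex with $\gamma_n(K)\geq\mathrm e^{-\alpha n}$, and if $F$ is a subspace of dimension at least $n/2$, then some $\vec z\in C_\alpha K\cap F\cap[-1,1]^n$ has at least $n/4$ coordinates in $\{-1,1\}$.
\item\label{it:spectral} \emph{Measure of the spectral-norm ball} (\cite[Section~4]{JRT23}, which builds on \cite{RR20}).
If $n\geq d$ and $\mat A_1,\ldots,\mat A_n\in\R^{d\times d}$ are positive semidefinite with $\sum_i\mat A_i\preceq\mat I$, then $\gamma_n\{\vec z:\|\sum_iz_i\mat A_i\|\leq C\sqrt{d/n}\}\geq\mathrm e^{-Cn}$.
\end{enumerate}
Result~\ref{it:spectral} only serves to control $L$ and is not needed for Theorem~\ref{th:main}.

\subsection{Pruning}
A \emph{reweighting} of \eqref{eq:net} is an NN $\sum_it_i\vec w_i\sigma_i(\vec w_i^T\cdot)$ with $t_i\geq0$, from which the neurons with $t_i=0$ are deleted.
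Reweightings of centered NNs are centered.

\begin{lemma}\label{le:step}
A centered NN $\V f$ of width $N\geq2d$ has a reweighting $\V g$ of width at most $15N/16$ such that
\begin{equation}\label{eq:step}
\|\V f-\V g\|_\infty\leq C\sqrt d\,N^{-\frac12-\frac1{2d}}\|\V f\|_\infty,\qquad L(\V g)\leq\bigl(1+C\sqrt{d/N}\bigr)L(\V f).
\end{equation}
\end{lemma}
\begin{proof}
We assume that $\|\V f\|_\infty=1$ and set $\vec u_i=a_i\vec w_i$.

\emph{Selection of neurons.}
By \eqref{eq:norm}, we can apply \ref{it:groth}.
Let $I$ consist of the $n=\lceil N/2\rceil$ indices with the smallest $q_i$.
Then, $q_i\leq2/N$ on $I$, so that the matrix with columns $(\vec u_i)_{i\in I}$ has squared norm at most $\pi/N$.
Hence,
\begin{equation}\label{eq:frame}
\sum_{i\in I}(\vec u_i^T\vec v)^2\leq4/N\qquad\text{if }\|\vec v\|=1.
\end{equation}

\emph{Covering numbers.}
Let $\mathcal V$ be a $\frac12$-net of the unit sphere with at most $5^d$ points.
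We define
\begin{equation}
\vec a_{\vec v}(\vec x)=\bigl((\vec u_i^T\vec v)\,s_i(\vec w_i^T\vec x)\bigr)_{i\in I},\qquad T=\{\vec a_{\vec v}(\vec x):\vec v\in\mathcal V,\ \vec x\in\R^d\}\subset\R^I,
\end{equation}
and consider the sets $S_{\vec x}=\{(i,t)\in I\times(-1,1):s_i(\vec w_i^T\vec x)>t\}$.
For fixed $(i,t)$, the condition $(i,t)\in S_{\vec x}$ states that $\vec x$ lies in an open half-space.
As $d+1$ half-spaces cannot produce all $2^{d+1}$ membership patterns in $\R^d$, the family $(S_{\vec x})$ has VC dimension at most $d$.

Fix $\vec v\in\mathcal V$ such that $\vec a_{\vec v}$ is not identically zero.
Under the measure $P_{\vec v}$, we draw $i\in I$ with probability proportional to $(\vec u_i^T\vec v)^2$ and, independently, $t$ uniformly in $(-1,1)$.
From $|s_i|\leq1$ and \eqref{eq:frame}, we get that
\begin{equation}
\|\vec a_{\vec v}(\vec x)-\vec a_{\vec v}(\vec x')\|^2\leq2\sum_{i\in I}(\vec u_i^T\vec v)^2|s_i(\vec w_i^T\vec x)-s_i(\vec w_i^T\vec x')|\leq\frac{16}NP_{\vec v}(S_{\vec x}\triangle S_{\vec x'}).
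\end{equation}
For $\delta\leq1$, \ref{it:haussler} thus gives a $4\sqrt{\delta/N}$-net of $T$ that consists of at most $(250/\delta)^d$ points of $T$.
For $\delta>1$, we use the net $\{\vec 0\}$, which is admissible by \eqref{eq:frame}.
Let $T_j$, $j\geq0$, be the net for $\delta=500\,n^{-1/d}4^{-j}$ and let $\eta_j$ be its radius.
Then,
\begin{equation}
|T_j|\leq4^{jd}n,\qquad\dim\operatorname{span}T_0\leq n/2,\qquad\eta_j\leq C2^{-j}N^{-\frac12-\frac1{2d}}.
\end{equation}
For $j\geq1$, each $\vec a\in T_j$ has a parent $\vec a^-\in T_{j-1}$ with $\|\vec a-\vec a^-\|\leq\eta_{j-1}$.

\emph{Coloring.}
Let $K_0\subset\R^I$ be the set in \ref{it:spectral} for $\mat A_i=\Lip(\sigma_i)\vec w_i\vec w_i^T/L(\V f)$, and let
\begin{equation}
K=\bigl\{\vec z\in K_0:|\vec z^T(\vec a-\vec a^-)|\leq2\sqrt{jd}\,\eta_{j-1}\text{ for all }j\geq1,\ \vec a\in T_j\bigr\}.
\end{equation}
We apply \ref{it:sidak} to one constraint after the other and use that $1-t\geq\mathrm e^{-2t}$ on $[0,\frac12]$.
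This gives
\begin{equation}
\gamma_n(K)\geq\gamma_n(K_0)\exp\Bigl(-2n\sum_{j\geq1}(4\mathrm e^{-2})^{jd}\Bigr)\geq\mathrm e^{-Cn}.
\end{equation}
Let $\vec z$ be given by \ref{it:color} with $F=T_0^\perp$.
After a possible change of sign, at least $n/8\geq N/16$ of its coordinates equal $-1$.
Following the parents down to $T_0$, we obtain for every $\vec a\in\bigcup_jT_j$ that
\begin{equation}\label{eq:chain}
|\vec z^T\vec a|\leq C\sum_{j\geq1}\sqrt{jd}\,\eta_{j-1}\leq C\sqrt d\,N^{-\frac12-\frac1{2d}}.
\end{equation}
Since $\eta_j\to0$, this extends to all $\vec a\in T$.

Now, we take $t_i=1+z_i$ for $i\in I$ and $t_i=1$ otherwise.
Then, $\|\V g(\vec x)-\V f(\vec x)\|\leq2\max_{\vec v\in\mathcal V}|\vec z^T\vec a_{\vec v}(\vec x)|$, and \eqref{eq:chain} gives the first bound in \eqref{eq:step}.
The second one follows from $\vec z\in CK_0$.
\end{proof}

\begin{proposition}\label{pr:prune}
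For $p\geq2d$, every centered NN $\V f$ has a reweighting $\V g$ of width at most $p$ such that
\begin{equation}
\|\V f-\V g\|_\infty\leq C\rho(d,p)\|\V f\|_\infty,\qquad L(\V g)\leq\bigl(1+C\sqrt{d/p}\bigr)L(\V f).
\end{equation}
The same holds for every bounded $\V f\in\mathcal E$ with $\sigma_i(0)=0$ for all $i$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{le:step} until the width is at most $p$.
The widths to which it is applied exceed $p$ and decrease geometrically.
Hence, the relative errors $\varepsilon_k$ of the steps sum to at most $C\rho$.
Step $k$ multiplies the norm of the NN by at most $1+\varepsilon_k$.
As $\rho\leq1$, the total relative error is at most $\prod_k(1+\varepsilon_k)-1\leq C\rho$.
The factors for $L$ are multiplied in the same way.

If $\sigma_i(0)=0$, then $\V f=\V f^\circ-\V f^\circ(\vec 0)$.
We prune $\V f^\circ$ to $\V g^\circ$ and apply the same weights to $\V f$.
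This gives $\V g=\V g^\circ-\V g^\circ(\vec 0)$ and at most doubles the error.
\end{proof}

\begin{remark}
Reweighting preserves the condition $\sigma_i(0)=0$ and, with it, the guarantees of existence and stability in \cite[Propositions~III.1 and~III.2]{GNBDU23}.
The error also carries over to denoising.
Indeed, if $\vec x+\lambda\V f(\vec x)=\vec y=\vec x'+\lambda\V g(\vec x')$, then the monotonicity of $\V f$ gives $\|\vec x-\vec x'\|\leq\lambda\|\V f-\V g\|_\infty$ for every input $\vec y$.
\end{remark}

\subsection{Splines with Two Knots}
The bound of Proposition~\ref{pr:prune} does not involve the initial width.
We can therefore split the neurons into simple ones before we prune.

\begin{proposition}\label{pr:spline}
Let $\V f\in\mathcal E$ be bounded and let $p\geq1$.
There exists $\V g\in\mathcal E_{p,2}$ with
\begin{equation}\label{eq:upper}
\|\V f-\V g\|_\infty\leq C\rho\,\|\V f^\circ\|_\infty\leq C\rho\,\|\V f\|_\infty
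\end{equation}
and $L(\V g)\leq CL(\V f)/\rho$.
For $k=1+\lceil1/\rho\rceil$, there also exists $\V g\in\mathcal E_{p,k}$ that satisfies \eqref{eq:upper} and $L(\V g)\leq(1+C\sqrt{d/p})L(\V f)$.
\end{proposition}
\begin{proof}
Write $\V f=\vec c+\V f^\circ$.
The constant $\vec c$ is a single neuron with $\sigma\equiv1$.
If $p\leq2d$, then $\rho$ is bounded below by an absolute constant and we take $\V g=\vec c$.

Otherwise, we choose points $b_{i,1}<\cdots<b_{i,k}$ with
\begin{equation}\label{eq:levels}
s_i(b_{i,l})=-1+(2l-1)/k,\qquad l=1,\ldots,k.
\end{equation}
Let $\tilde s_i$ interpolate $s_i$ linearly at these points, with constant extension.
Then, $\tilde s_i(\pm\infty)=\pm(1-1/k)$, $|s_i-\tilde s_i|\leq2/k$, and $\Lip(\tilde s_i)\leq\Lip(s_i)$.
Replacing $s_i$ with $\tilde s_i$ in $\V f^\circ$ gives a centered NN $\tilde{\V f}$ with $L(\tilde{\V f})\leq L(\V f)$.
By \eqref{eq:norm}, it satisfies $\|\tilde{\V f}\|_\infty\leq\|\V f^\circ\|_\infty$ and $\|\tilde{\V f}-\V f^\circ\|_\infty\leq2\rho\|\V f^\circ\|_\infty$.
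We prune $\tilde{\V f}$ to width $p-1$ and add $\vec c$, which proves the second claim.

Next, $\tilde s_i$ is the sum of the $k-1$ two-knot splines that rise from $-1/k$ to $1/k$ on $[b_{i,l},b_{i,l+1}]$ and are constant elsewhere.
If we treat them as separate neurons, then $\tilde{\V f}$ remains centered and $L$ grows by a factor of at most $k-1$.
Pruning this representation proves the first claim.
\end{proof}

For regularizers with possibly unbounded gradients, we obtain a quantitative form of the density in \cite[Corollary~III.6]{GNBDU23}.

\begin{corollary}
Let $R$ be a convex-ridge regularizer with profiles in $C^{1,1}(\R)$ and let $B$ be the ball of radius $r$ around the origin.
For every $p\geq1$, there exists $\tilde R$ with $\V\nabla\tilde R\in\mathcal E_{p,2}$ and
\begin{equation}
r^{-1}\|R-\tilde R\|_{C(B)}\leq\|\V\nabla R-\V\nabla\tilde R\|_{C(B)}\leq Cr\sqrt d\,\Lip(\V\nabla R)\,\rho(d,p).
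\end{equation}
\end{corollary}
\begin{proof}
We normalize $\|\vec w_i\|=1$ and set $a_i=\Delta_{\sigma_i}(0,r)/2$.
For a standard Gaussian vector $\vec X$, it holds that $\E\,\sigma_i'(r\vec w_i^T\vec X)\geq a_i/(3r)$.
Averaging the Hessian of $R$ at $r\vec X$ thus gives $\sum_ia_i\vec w_i\vec w_i^T\preceq3r\Lip(\V\nabla R)\mat I$.
By taking the trace and using the Cauchy--Schwarz inequality, we get $\sum_ia_i|\vec w_i^T\vec v|\leq3r\sqrt d\Lip(\V\nabla R)$ for unit vectors $\vec v$.
By \eqref{eq:norm}, this bounds $\|\V f^\circ\|_\infty$ for the NN $\V f$ obtained by freezing the $\sigma_i$ outside $[-r,r]$, which agrees with $\V\nabla R$ on $B$.
We apply Proposition~\ref{pr:spline}, choose $\tilde R(\vec 0)=R(\vec 0)$, and integrate along rays.
\end{proof}

\subsection{Convolutional Models}
In practice, the neurons are grouped in convolutional channels.
This structure can be retained.

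\begin{corollary}\label{co:conv}
Let $\V f=\sum_i\mat W_i^T\sigma_i(\mat W_i\cdot)$ act on $(n\times n)$ images, where the $\mat W_i$ are finitely many periodic convolutions with $(k\times k)$ kernels, $n\geq2k$, and the $\sigma_i\in C^{0,1}_\uparrow(\R)$ are bounded with $\sigma_i(0)=0$.
For every $\varepsilon\in(0,1)$, there are $t_i\geq0$, at most $Ck^2/\varepsilon^2$ of them nonzero, such that
\begin{equation}
\Bigl\|\V f-\sum_it_i\mat W_i^T\sigma_i(\mat W_i\cdot)\Bigr\|_\infty\leq\varepsilon\|\V f\|_\infty.
\end{equation}
\end{corollary}
\begin{proof}
As in Proposition~\ref{pr:prune}, it suffices to prove the claim for centered $\V f$.
Let $\mat P_{\vec j}$ extract the $(2k\times2k)$ window at pixel $\vec j$.
For $\vec l\in\{0,\ldots,k-1\}^2$, let $\vec h_{i,\vec l}\in\R^{4k^2}$ be the $(k\times k)$ pattern of the rows of $\mat W_i$, placed at offset $\vec l$ in the window.
Then,
\begin{equation}
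\V f=\sum_{\vec j}\mat P_{\vec j}^T\V F(\mat P_{\vec j}\cdot),\qquad\V F=k^{-2}\sum_{i,\vec l}\vec h_{i,\vec l}\,\sigma_i(\vec h_{i,\vec l}^T\cdot).
\end{equation}
Let $q=\lfloor n/(2k)\rfloor\geq n/(4k)$.
An image made of $q^2$ disjoint copies of a unit-norm window has norm $q$.
Testing \eqref{eq:norm} with such images gives $q^2k^2\|\V F\|_\infty\leq q\|\V f\|_\infty$ and, hence, $\|\V F\|_\infty\leq4\|\V f\|_\infty/(nk)$.

We prune $\V F$ to an NN $\V G$ of width at most $p$, where $p\geq8k^2$, with weights $t_{i,\vec l}$.
Then, $\V g=\sum_{\vec j}\mat P_{\vec j}^T\V G(\mat P_{\vec j}\cdot)$ has the required form with $t_i=k^{-2}\sum_{\vec l}t_{i,\vec l}$ and at most $p$ channels.
There are $n^2$ windows and $\sum_{\vec j}\mat P_{\vec j}^T\mat P_{\vec j}=4k^2\mat I$.
Therefore, $\|\V f-\V g\|_\infty\leq2kn\|\V F-\V G\|_\infty\leq Ckp^{-1/2}\|\V f\|_\infty$.
\end{proof}

\section{Limits of Free-Form Profiles}\label{sc:lower}
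In this section, we prove the lower bound in \eqref{eq:main} for $m=\infty$.
Each neuron then has infinitely many parameters, so that the proof can only use the number of directions and the monotonicity.

\subsection{Reduction to Step Functions}
\begin{lemma}\label{le:limit}
Let $\Omega$ have a nonempty interior and let $\varepsilon>e_\infty(\Omega,p)$.
Let $\V f=\sum_{i=1}^Na_i\V\theta_i\sign(\V\theta_i^T\cdot-b_i)$ with $a_i>0$, $\|\V\theta_i\|=1$, and $\sum_ia_i|\V\theta_i^T\vec v|\leq\|\vec v\|$ for all $\vec v$.
Then, there are unit vectors $\vec v_j$ and bounded increasing functions $\tau_j$ with $\tau_j(-\infty)=-\tau_j(+\infty)$ such that $\V g=\sum_{j=1}^p\vec v_j\tau_j(\vec v_j^T\cdot)$ satisfies $\|\V f(\vec x)-\V g(\vec x)\|\leq2\varepsilon$ for almost every $\vec x\in\R^d$.
\end{lemma}
\begin{proof}
The error $e_\infty(\Omega,p)$ is monotone in $\Omega$ and invariant under translations and dilations of $\Omega$.
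Hence, $e_\infty(B_k,p)<\varepsilon$ for the ball $B_k$ of any radius $k\in\mathbb N$ around the origin.
Replacing $\sign$ with $\clip(k\,\cdot)$ gives $\V f_k\in\mathcal E$ with $\|\V f_k\|_\infty\leq1$.
On $B_k$, this NN is within $\varepsilon$ of an element of $\mathcal E_{p,\infty}$.
We write the latter as $\vec c_k+\sum_{j=1}^p\vec v_{j,k}\tau_{j,k}(\vec v_{j,k}^T\cdot)$ with unit vectors $\vec v_{j,k}$ and increasing $\tau_{j,k}$ that vanish at $0$.
Then, $\|\vec c_k\|\leq1+\varepsilon$, and \eqref{eq:increment} gives $|\tau_{j,k}|\leq2(1+\varepsilon)$ on $[-k,k]$.

By Helly's selection theorem, a subsequence satisfies $\vec c_k\to\vec c$, $\vec v_{j,k}\to\vec v_j$, and $\tau_{j,k}\to\tau_j$ pointwise.
By monotonicity, $\tau_{j,k}(\vec v_{j,k}^T\vec x)\to\tau_j(\vec v_j^T\vec x)$ whenever $\tau_j$ is continuous at $\vec v_j^T\vec x$.
Thus, $\|\V f-\vec c-\V g\|\leq\varepsilon$ almost everywhere.
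We make the limits of each $\tau_j$ opposite by moving constants into $\vec c$.
For almost every $\vec x$, the last inequality holds at all the points $\pm k\vec x$, and $(\V f-\V g)(k\vec x)+(\V f-\V g)(-k\vec x)\to\vec 0$.
Hence, $\|\vec c\|\leq\varepsilon$.
\end{proof}

We shall also use the classical identity
\begin{equation}\label{eq:arcsin}
\E\bigl[\sign(\vec u^T\vec X)\sign(\vec v^T\vec X)\bigr]=\frac2\pi\arcsin(\vec u^T\vec v)=\sum_{r\geq1}\alpha_r(\vec u^T\vec v)^{2r-1}
\end{equation}
for unit vectors $\vec u,\vec v$ and a standard Gaussian vector $\vec X$.
Here, $\alpha_r=\frac2\pi\binom{2r-2}{r-1}\frac{4^{1-r}}{2r-1}\geq cr^{-3/2}$ is the square of the coefficient of $\sign$ along the orthonormal Hermite polynomial of degree $2r-1$.
In particular,
\begin{equation}\label{eq:tail}
\sum_{r\geq r_0}\alpha_r\geq c\,r_0^{-1/2}.
\end{equation}

\subsection{Moderate Widths}
Here, we use the fact that the Hermite components of a narrow NN are matrices of low rank.
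This is a known device, see for instance \cite[Lemma~22]{DB26}.

\begin{proposition}\label{pr:moderate}
If $p\leq2^d$ and $\Omega$ has a nonempty interior, then $e_\infty(\Omega,p)\geq c\,\kappa^{-1/4}\min\{1,\sqrt{d/p}\}$.
\end{proposition}
\begin{proof}
Let $q=\lceil2p/d\rceil$ and $N=qd$, so that $2p\leq N\leq2p+d$.
The number $B=(1+d/\kappa)^\kappa$ satisfies $B\geq\max\{p,d+1\}\geq3$ and, hence, $N\leq B^2$.
Fix an integer $\ell$ with $\sum_{l=1}^\ell1/l\geq24$ and set $r_0=\ell\kappa$.
For independent uniform unit vectors $\V\theta$ and $\V\theta'$, the moment formula for the sphere and Bernoulli's inequality give
\begin{equation}
\frac1{\E(\V\theta^T\V\theta')^{2r_0}}=\prod_{j=1}^{r_0}\Bigl(1+\frac{d-1}{2j-1}\Bigr)\geq\prod_{l=1}^\ell\Bigl(1+\frac d{4l\kappa}\Bigr)^\kappa\geq\prod_{l=1}^\ell B^{1/(4l)}\geq B^6\geq4N^2.
\end{equation}
By drawing $q$ independent uniform orthonormal bases, we therefore find unit vectors $\V\theta_1,\ldots,\V\theta_N$ with
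\begin{equation}\label{eq:bases}
\sum_i\V\theta_i\V\theta_i^T=\frac Nd\,\mat I,\qquad\sum_{i\neq j}(\V\theta_i^T\V\theta_j)^{2r_0}\leq\frac14.
\end{equation}
By the first property and the Cauchy--Schwarz inequality, Lemma~\ref{le:limit} applies to $\V f=\frac{\sqrt d}N\sum_i\V\theta_i\sign(\V\theta_i^T\cdot)$.
Let $\varepsilon$ and $\V g$ be as in that lemma.

The orthonormal Hermite polynomials satisfy $\E[h_k(\vec u^T\vec X)h_l(\vec v^T\vec X)]=\delta_{kl}(\vec u^T\vec v)^k$ for unit vectors $\vec u,\vec v$.
With $\mat Q_r(\vec u)=\vec u^{\otimes r}(\vec u^{\otimes r})^T$, it follows for unit vectors $\vec u_i$ and real $\beta_i$ that
\begin{equation}
\E\Bigl\|\sum_i\beta_i\vec u_ih_{2r-1}(\vec u_i^T\vec X)\Bigr\|^2=\sum_{i,j}\beta_i\beta_j(\vec u_i^T\vec u_j)^{2r}=\Bigl\|\sum_i\beta_i\mat Q_r(\vec u_i)\Bigr\|_{\mathrm F}^2.
\end{equation}
We expand all the activation functions of $\V f-\V g$ and use the orthogonality of different degrees to get
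\begin{equation}
4\varepsilon^2\geq\E\|\V f(\vec X)-\V g(\vec X)\|^2\geq\frac d{N^2}\sum_{r\geq r_0}\alpha_r\Bigl\|\sum_{i=1}^N\mat Q_r(\V\theta_i)-\mat M_r\Bigr\|_{\mathrm F}^2,
\end{equation}
where $\mat M_r$ is a linear combination of the $\mat Q_r(\vec v_j)$ and has rank at most $p$.
For $r\geq r_0$, \eqref{eq:bases} shows that the Gram matrix of the $\V\theta_i^{\otimes r}$ is within $1/2$ of the identity.
Hence, $\sum_i\mat Q_r(\V\theta_i)$ has $N$ eigenvalues that are at least $1/2$.
By the Eckart--Young theorem, each squared Frobenius norm is at least $(N-p)/4\geq N/8$.
With \eqref{eq:tail}, we conclude that $\varepsilon^2\geq c\,\kappa^{-1/2}d/(2p+d)$.
\end{proof}

\subsection{Large Widths}
To reach the exponent $\frac12+\frac1{2d}$, we must rule out that one neuron imitates many steps with nearby directions.
We place the steps of the target on a grid of hyperplanes.
Monotonicity then forces every good approximation to put most of its steps \emph{exactly} on this grid, where one direction can account for only one step of the target.
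The last part of the proof, which uses a positive-definite kernel, is in the spirit of Alexander's bound for the discrepancy of half-spaces \cite{A90}.

\begin{proposition}\label{pr:large}
If $p>2^d$ and $\Omega$ has a nonempty interior, then $e_\infty(\Omega,p)\geq c\,d^{1/4}p^{-\frac12-\frac1{2d}}$.
\end{proposition}
\begin{proof}
Let $\varepsilon>e_\infty(\Omega,p)$, $N=2p$, and $n=\lceil7N^{1/d}\rceil\leq12p^{1/d}$.
If $\varepsilon>1/(400dn)$, then the required bound on $\varepsilon$ follows from $p^{1/2-1/(2d)}\geq2^{d/4}\geq c\,d^{5/4}$.
We therefore assume that
\begin{equation}\label{eq:small}
\varepsilon\leq1/(400dn).
\end{equation}

\emph{The grid.}
Choose $\V\omega\in(0,1)^d$ such that $1,\omega_1,\ldots,\omega_d$ are linearly independent over $\mathbb Q$.
We set
\begin{equation}
A_k=\Bigl\{\pm\frac{n+j+\omega_k}{n\sqrt d}:j=0,\ldots,n-1\Bigr\},\qquad\Gamma=A_1\times\cdots\times A_d.
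\end{equation}
The points of $\Gamma$ have norms in $[1,2]$ and mutual distances of at least $1/(n\sqrt d)$.
No two distinct points of $\mathbb Z^d+\V\omega$ are parallel, since both would be parallel to their integer difference.
The same then holds for the $n^d$ points of $\Gamma$ in the positive orthant.
A ball of radius $\sqrt d$ contains at most $(\frac32\sqrt{2\pi\mathrm e})^d\leq7^d$ points of $\mathbb Z^d$, by a comparison of volumes.
Thus, a greedy selection gives $N\leq(n/7)^d$ points of $\Gamma$ in the positive orthant with mutual distances larger than $1/n$.

We give independent random signs to all their coordinates and call the resulting points $\vec w_1,\ldots,\vec w_N\in\Gamma$.
They remain pairwise nonparallel and more than $1/n$ apart.
The matrix $N^{-1}\sum_i\vec w_i\vec w_i^T$ has diagonal entries of at most $4/d$.
The expected squared Frobenius norm of its off-diagonal part is at most $16/N\leq16/d^2$.
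Hence, we can fix the signs such that
\begin{equation}\label{eq:iso}
\frac1N\sum_i\vec w_i\vec w_i^T\preceq\frac8d\,\mat I.
\end{equation}

\emph{Networks as measures.}
Let $\mathcal H$ be the set of affine hyperplanes.
For $H=\{\vec x:\V\theta_H^T\vec x=b_H\}$ with $\|\V\theta_H\|=1$, the function $\V s_H(\vec x)=\V\theta_H\sign(\V\theta_H^T\vec x-b_H)$ does not depend on the orientation.
Each hyperplane that misses the origin is uniquely of the form $H_{\vec w}=\{\vec x:\vec w^T\vec x=1\}$.
Let $\mu$ be the uniform probability measure on the hyperplanes $H_i=H_{\vec w_i}$.
By \eqref{eq:iso} and $\|\vec w_i\|\geq1$, Lemma~\ref{le:limit} applies to $\V f=\sqrt{d/8}\int\V s_H\,\mathrm d\mu(H)$.
At its points of continuity, $\tau_j(t)=\frac12\int\sign(t-b)\,\mathrm d\tau_j(b)$.
Therefore, $\V g=\sqrt{d/8}\int\V s_H\,\mathrm d\tilde\mu(H)$ almost everywhere, where $\tilde\mu$ is a finite \emph{nonnegative} measure carried by $p$ families of parallel hyperplanes.
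With $\nu=\mu-\tilde\mu$, we have that
\begin{equation}\label{eq:D}
\V D=\int\V s_H\,\mathrm d\nu(H)\quad\text{satisfies}\quad\|\V D(\vec x)\|^2\leq32\varepsilon^2/d\quad\text{for almost every }\vec x.
\end{equation}
As the $H_i$ are pairwise nonparallel, the set $U=\{i:\tilde\mu(\{H_i\})=0\}$ has at least $N/2$ elements.

\emph{Concentration on the grid.}
For every $\vec x\in\R^d$ and $t>0$, a one-dimensional Gaussian integration gives
\begin{equation}
\E\bigl[\vec X^T\V D(\vec x+t\vec X)\bigr]=\sqrt{2/\pi}\int\exp\bigl(-\mathrm{dist}(\vec x,H)^2/(2t^2)\bigr)\,\mathrm d\nu(H).
\end{equation}
By \eqref{eq:D}, the left side is at most $\sqrt{32}\,\varepsilon$ in absolute value.
Letting $t\to\infty$ and $t\to0$, we infer that
\begin{equation}\label{eq:incidence}
|\nu(\mathcal H)|\leq8\varepsilon,\qquad|\nu(\{H:\vec x\in H\})|\leq8\varepsilon\quad\text{for every }\vec x.
\end{equation}
In particular, the hyperplanes through the origin have $\tilde\mu$-mass at most $8\varepsilon$.
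For $a\in A_k$, the set $\mathcal S_{k,a}=\{H_{\vec w}:\vec e_k^T\vec w=a\}$ consists of the hyperplanes that contain $\vec e_k/a$ but not the origin.
Hence, $\tilde\mu(\mathcal S_{k,a})\geq\mu(\mathcal S_{k,a})-16\varepsilon$.
For fixed $k$, these $2n$ sets are disjoint and carry $\mu$.
The complement of their union thus has $\tilde\mu$-mass at most $(32n+8)\varepsilon\leq40n\varepsilon$.
We sum over $k$ and use \eqref{eq:small} to get
\begin{equation}\label{eq:ongrid}
\tilde\mu\bigl(\mathcal H\setminus\{H_{\vec w}:\vec w\in\Gamma\}\bigr)\leq\frac1{10},\qquad\tilde\mu(\mathcal H)\leq2.
\end{equation}

\emph{Detection of the missing steps.}
Let $\vec z_H=(\V\theta_H,-b_H)/\sqrt{1+b_H^2}\in\R^{d+1}$.
The kernels
\begin{equation}
K_r(H,H')=(\V\theta_H^T\V\theta_{H'})(\vec z_H^T\vec z_{H'})^{2r-1}
\end{equation}
are positive semidefinite, do not depend on the orientations, and equal $1$ on the diagonal.
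Let $(\vec X,X_0)$ be a standard Gaussian vector in $\R^{d+1}$.
Since $\vec X/X_0$ has a density, \eqref{eq:D} and \eqref{eq:arcsin} give
\begin{equation}\label{eq:energy}
\frac{32\varepsilon^2}d\geq\E\|\V D(\vec X/X_0)\|^2=\sum_{r\geq1}\alpha_r\iint K_r\,\mathrm d\nu\,\mathrm d\nu.
\end{equation}

Fix $r>1000dn^2$.
For $H_{\vec w}$, we can take $\vec z_{\vec w}=(\vec w,-1)/\sqrt{1+\|\vec w\|^2}$.
If $\vec w,\vec w'\in\Gamma$, then
\begin{equation}
1-(\vec z_{\vec w}^T\vec z_{\vec w'})^2\geq\frac{\|\vec w-\vec w'\|^2}{(1+\|\vec w\|^2)(1+\|\vec w'\|^2)}\geq\frac{\|\vec w-\vec w'\|^2}{25},
\end{equation}
so that $|\vec z_{\vec w}^T\vec z_{\vec w'}|^{r-1}\leq\exp(-20dn^2\|\vec w-\vec w'\|^2)$.
At most one $\vec w_i$ lies within $1/(2n)$ of a given $\vec w\in\Gamma$.
By a comparison of volumes, at most $(l+2)^d$ of them lie within $(l+1)/(2n)$.
Together with the spacing of $\Gamma$, this yields
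\begin{equation}\label{eq:offdiag}
\sum_{i:\,\vec w_i\neq\vec w}|\vec z_{\vec w}^T\vec z_{\vec w_i}|^{r-1}\leq\mathrm e^{-20}+\sum_{l\geq1}(l+2)^d\mathrm e^{-5dl^2}\leq0.01,\qquad\vec w\in\Gamma.
\end{equation}

Now, let $\phi=\sum_{i\in U}K_r(H_i,\cdot)$.
By \eqref{eq:offdiag}, $\phi$ is within $0.01$ of $1$ at the $H_i$ with $i\in U$, and within $0.01$ of $0$ at all other hyperplanes $H_{\vec w}$ with $\vec w\in\Gamma$.
The same estimate shows that the Gram matrix of the $\vec z_{\vec w_i}^{\otimes(r-1)}$ has norm at most $1.01$.
Consequently, $|\phi(H)|\leq\sum_i(\vec z_H^T\vec z_{\vec w_i})^{2r-2}\leq1.01$ for \emph{every} $H\in\mathcal H$.
From \eqref{eq:ongrid} and the definition of $U$, we obtain that
\begin{equation}
\int\phi\,\mathrm d\nu\geq0.49-0.02-0.101\geq\frac13.
\end{equation}
The Cauchy--Schwarz inequality for the kernel $K_r$ then gives
\begin{equation}
\frac19\leq\sum_{i,j\in U}K_r(H_i,H_j)\iint K_r\,\mathrm d\nu\,\mathrm d\nu\leq2N\iint K_r\,\mathrm d\nu\,\mathrm d\nu.
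\end{equation}
We insert this into \eqref{eq:energy} for all $r>1000dn^2$ and use \eqref{eq:tail}.
The result is $\varepsilon^2\geq c\sqrt d/(Nn)\geq c\sqrt d\,p^{-1-1/d}$.
\end{proof}

\section{Characterization of Universal Activation Functions}
We now turn to the second part of the expressivity theorem, which concerns the failure of the ReLU.
For a fixed nonconstant $\varphi\in C^{0,1}_\uparrow(\R)$, let
\begin{equation}
\mathcal N_p(\varphi)=\Bigl\{\vec c+\sum_{i=1}^pt_i\vec w_i\varphi(\vec w_i^T\cdot-b_i):\vec c,\vec w_i\in\R^d,\ b_i\in\R,\ t_i\geq0\Bigr\}.
\end{equation}

\begin{theorem}\label{th:activation}
Let $\Omega\subset\R^d$ be a compact set with a nonempty interior.
For a suitable absolute constant $C$, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The set $\bigcup_p\mathcal N_p(\varphi)$ is dense in $\mathcal E$ with respect to $\|\cdot\|_{C(\Omega)}$.
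\item For all $K>1$ and $q\in(0,1)$, there are $b\in\R$ and $h>0$ such that $\Delta_\varphi(b,h)>q\,\Delta_\varphi(b,Kh)$.
\item For every bounded $\V f\in\mathcal E$ and every $p\geq1$, there is $\V g\in\mathcal N_p(\varphi)$ with $\|\V f-\V g\|_{C(\Omega)}\leq C\rho(d,p)\|\V f\|_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (iii) implies (i) because every NN agrees on $\Omega$ with a bounded one.

Assume that (ii) fails for some $K$ and $q$.
Choose a unit vector $\vec v$ and a closed ball in $\Omega$ with center $\vec x_0$ and radius $Kh>0$.
By \eqref{eq:increment}, every $\V g\in\mathcal N_p(\varphi)$ satisfies
\begin{equation}
\vec v^T\bigl(\V g(\vec x_0+h\vec v)-\V g(\vec x_0-h\vec v)\bigr)\leq q\,\vec v^T\bigl(\V g(\vec x_0+Kh\vec v)-\V g(\vec x_0-Kh\vec v)\bigr).
\end{equation}
This inequality passes to uniform limits.
For the NN $\vec v\clip(\vec v^T(\cdot-\vec x_0)/h)$, it reads $2\leq2q$.
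Hence, (i) fails.

Finally, assume (ii).
As in Proposition~\ref{pr:spline}, we only need to consider $p>2d$.
For $K>1$ and $q=1-1/K$, take $b$ and $h$ from (ii).
Let $\varphi_K(t)=\beta\varphi(b+\sqrt Kht)+\beta'$ for $|t|\leq\sqrt K$, where $\beta>0$ and $\beta'$ are such that $\varphi_K(\pm\sqrt K)=\pm1$, and let $\varphi_K=\sign$ elsewhere.
Since $\Delta_{\varphi_K}(0,K^{-1/2})>2-2/K$, it holds that $|\varphi_K(t)-\sign(t)|\leq2/K$ for $|t|\geq K^{-1/2}$.

Let $k=1+\lceil1/\rho\rceil$ and let the $b_{i,l}$ be as in \eqref{eq:levels}.
The staircase $k^{-1}\sum_l\sign(\cdot-b_{i,l})$ is uniformly within $1/k$ of $s_i$.
For large $K$ and each $i$, at most one of the $b_{i,l}$ lies within $K^{-1/2}$ of any given $t$.
Thus,
\begin{equation}
\Bigl|s_i(t)-\frac1k\sum_{l=1}^k\varphi_K(t-b_{i,l})\Bigr|\leq\frac3k+\frac2K\leq5\rho,\qquad t\in\R.
\end{equation}
By \eqref{eq:norm}, the centered NN $k^{-1}\sum_{i,l}a_i\vec w_i\varphi_K(\vec w_i^T\cdot-b_{i,l})$ has the same norm as $\V f^\circ$ and lies within $5\rho\|\V f^\circ\|_\infty$ of it.
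For large $K$, we also have that $|\vec w_i^T\vec x-b_{i,l}|\leq\sqrt K$ on $\Omega$.
Each neuron then agrees on $\Omega$ with an element of $\mathcal N_1(\varphi)$, and Proposition~\ref{pr:prune} gives (iii).
\end{proof}

\begin{remark}
Every bounded $\varphi$ satisfies (ii), as one sees by letting $h\to\infty$.
Boundedness is not necessary, since the same argument applies to $\operatorname{arsinh}$.
If $\varphi$ is convex or concave, then $\Delta_\varphi(b,3h)\geq2\Delta_\varphi(b,h)$, and this inequality is preserved under sums.
This excludes the ReLU and the leaky ReLU, which were treated in \cite{GNBDU23}, as well as the softplus, the standard ELU, and soft-thresholding.
\end{remark}

\section{Conclusion}
We have replaced the density of spline-based convex-ridge regularizers with a rate that is explicit in both the width and the dimension.
In fixed dimension and at polynomial width, two knots per neuron attain the optimal worst-case order among all increasing activation functions.
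Three questions remain open.
First, the factor $\kappa^{1/4}$ separates our bounds when the dimension grows and the width is superpolynomial.
Second, we have not shown that the factor $k^2$ in Corollary~\ref{co:conv} is necessary.
Third, our lower bounds use steep targets, so that additional knots may still improve the rate on classes with a prescribed bound on $L(\V f)$.

\end{document}
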